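# SURE Can Tune Many Parameters: The Role of Description Size in Learning from One Noisy Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's unbiased risk estimate (SURE) is used to choose regularization weights and to train denoisers without clean data. It is unbiased for each fixed estimator, but it contains a derivative, which can jump under an arbitrarily small change of the parameters. How much can its minimizer overfit? We answer this question for Lipschitz families of estimators that can be described by polynomial inequalities. Under mild conditions, a family with $k$ parameters and a description of size $M$ has regret at most $\sqrt{kM}$, up to logarithms. This covers combinations of $\ell_1$, group, total variation and nuclear norm penalties, with any design. For ReLU networks with $U$ units acting on $n$ coordinates, the regret per coordinate vanishes when $kU=o(n^2)$, and we show that this threshold is exact. The proof uses a volume argument that resembles one from the theory of adversarial robustness.

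## 1 Introduction, Motivation and Contributions

Suppose that we observe a single vector $y=\mu+z\in\mathbb R^n$, with $\mu$ arbitrary and $z$ Gaussian, and must choose an estimator of $\mu$ from a family $\{f_\theta\}$. SURE [1] adds twice the divergence of $f_\theta$ to its training error, and common practice is to minimize the sum over $\theta$. This criterion and its variants are used to threshold singular values [2], to choose several regularization weights at once [3], and to train denoising networks [4, 5].

Unbiasedness is lost once $\theta$ depends on $y$. Tibshirani and Rosset [6] asked how large the resulting bias is, and showed that it bounds the excess risk. The published answers that we know of treat linear estimators [6–8], estimators that act on each coordinate separately [9, 10], random designs [11], and finite lists of Lipschitz estimators [12]. They leave open the general case of a continuum of nonlinear estimators that couple the coordinates.

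The obstacle is that two estimators can be almost equal and still have very different divergences. A net over $\theta$ therefore does not control SURE. With one observation there is also no sum of independent terms to symmetrize. The tuning procedure acts as an adversary, which searches for an imperceptible perturbation of the estimator that lowers the divergence.

Pal, Sulam and Vidal [13] showed that the success of an adversary can be decided by volume. The inputs on which a classifier is robust form a set that grows exponentially under a small expansion, yet must still fit inside a decision region. This set is therefore exponentially small, and only a *concentrated* distribution can give it much mass. We prove an analogous bound for the inputs on which the divergence is *fragile*. Gaussian noise is not concentrated, so here the conclusion favours the learner.

Our contributions are as follows.

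1. In Section 2 we show that a small perturbation of bounded complexity can change the divergence substantially only on a set of exponentially small volume.
2. In Section 3 we deduce that SURE is accurate uniformly over semialgebraic Lipschitz families. This gives an oracle inequality and a bound on the bias studied in [6].
3. In Section 4 we apply the result to convex penalties with many weights and to ReLU networks.
4. In Section 5 we construct networks that attain the bound up to one logarithmic factor. Even a one-parameter family can overfit.

Throughout, $C$ and $c$ are positive absolute constants, $|\cdot|$ is the Euclidean norm, and the noise level is known and scaled to one.

## 2 Fragile Divergence Implies Concentration

Let $y=\mu+z$ with $z\sim\mathcal N(0,I_n)$, and let $B$ be the open ball of radius $2\sqrt n$ about $\mu$. A set is *semialgebraic* if it is defined by a Boolean combination of polynomial sign conditions. A map is semialgebraic if its graph is. A point is *smooth* for a map if the map is $C^1$ on a neighbourhood of it.

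**Definition 2.1 (Concentration [13]).** A distribution on $\mathbb R^n$ is $(V,\epsilon,\delta)$-concentrated if it gives mass at least $1-\delta$ to some set of volume at most $Ve^{-n\epsilon}$.

We measure the complexity of a perturbation by how often its graph can cross an affine subspace.

**Definition 2.2 (Fold Number).** Let $g:Y\to\mathbb R^n$ be semialgebraic, with $Y\subseteq\mathbb R^n$. For a linear map $P:\mathbb R^{2n}\to\mathbb R^n$ and $w\in\mathbb R^n$, count the smooth points at which $y\mapsto P(y,g(y))$ takes the value $w$ and has an invertible Jacobian. The largest such count is $\operatorname{fold}(g)$.

For a matrix $G$ with singular values $s_i(G)$, put $\rho(G)=\sum_i\min\{s_i(G),1\}$.

**Theorem 2.1.** *Suppose that $\operatorname{fold}(g)\le e^\Gamma$ with $\Gamma\ge n$. For $a\ge1$ and $r\ge0$, let $S$ be the set of smooth points $y\in B$ with*
$$|g(y)|\le e^{-a}\sqrt n\qquad\text{and}\qquad\rho(\nabla g(y))\ge r .$$
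*Then $\operatorname{Vol}(S)\le e^{6\Gamma-ar}$. In particular, a distribution that gives $S$ mass at least $1-\delta$ is $(e^{6\Gamma},ar/n,\delta)$-concentrated.*

*Proof Sketch.* Lifting $S$ to the graph of $e^ag$ multiplies its volume by at least $e^{ar-n}$. The lifted set lies in a ball, and inside this ball the graph has area at most $e^{\Gamma+4n}$. The full proof is in Appendix A. ∎

**Discussion on Theorem 2.1.**

- The Gaussian density is at most one, so $\Pr(y\in S)\le e^{6\Gamma-ar}$. A Lipschitz perturbation of size $e^{-a}$ per coordinate thus typically moves the divergence by $O(\Gamma/a)$.
- The expansion in [13] is isotropic and is measured by the Brunn–Minkowski inequality. Ours stretches only some directions, so we use the area formula.
- The bound decays only logarithmically in the size of the perturbation. This exactly offsets the entropy of a $k$-parameter family at that scale, which is of order $ka$.

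## 3 Short Descriptions Imply Uniform Accuracy of SURE

Consider estimators $f_\theta:\mathbb R^n\to\mathbb R^n$ indexed by $\theta\in\Theta\subseteq[0,1]^k$.

**Definition 3.1 (Regular Family).** For $\Lambda,A\ge1$, the family is $(\Lambda,A,M)$-regular if:

- **(R1)** each $f_\theta$ is $\Lambda$-Lipschitz;
- **(R2)** $|f_\theta(y)-f_{\theta'}(y)|^2\le A^2n\,\|\theta-\theta'\|_\infty$ for all $y\in B$ and $\theta,\theta'\in\Theta$;
- **(R3)** the graph $\{(\theta,y,f_\theta(y))\}$ is a coordinate projection of a semialgebraic subset of $\mathbb R^M$ defined by at most $M$ polynomials of degree at most $M$.

The projection in (R3) allows auxiliary variables, such as hidden units or Lagrange multipliers. We call $\Gamma\ge n$ *admissible* if $\operatorname{fold}(f_\theta-f_{\theta'})\le e^\Gamma$ for all $\theta,\theta'$.

**Lemma 3.1.** *For a regular family, $\Gamma=CM\log M$ is admissible. If each $f_\theta$ agrees at every point with one of $Q$ affine maps, which may depend on $\theta$, then $\Gamma=\max\{n,2\log Q\}$ is admissible.*

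Minimizers of SURE often lie where $f_\theta$ is not differentiable, as at the knots of the Lasso [14]. We therefore define $D_\theta(y)$ as the lower limit of $\operatorname{div}f_\theta(y')$ as $y'\to y$ through points of differentiability. For fixed $\theta$, it equals the divergence almost everywhere. Put
$$\mathrm{SURE}(\theta)=|y-f_\theta(y)|^2+2D_\theta(y)-n,\qquad L(\theta)=|f_\theta(y)-\mu|^2,$$
$$\Delta(\theta)=D_\theta(y)-\langle z,f_\theta(y)-\mu\rangle .$$
Expanding the square gives
$$\mathrm{SURE}(\theta)=L(\theta)+2\Delta(\theta)+|z|^2-n. \tag{1}$$
So SURE ranks the estimators correctly up to the error $\Delta$.

**Theorem 3.2.** *Let the family be $(\Lambda,A,M)$-regular, let $\Gamma$ be admissible, and let $x>0$. Put*
$$H=k\log(AM)+x,\qquad \xi=\sqrt{k\Gamma}/n .$$
*With probability at least $1-e^{-x}$, simultaneously for all $\theta\in\Theta$,*
$$|\Delta(\theta)|\le C\sqrt{H\,(L(\theta)+\Lambda^2n)}+C\Lambda\sqrt{k\Gamma}\,\log(e+1/\xi). \tag{2}$$

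*Proof Sketch.* We chain over scales $e^{-a}$, doubling $a$ at each step. At one scale there are $e^{O(ka)}$ increments, and Theorem 2.1 gives each a variance proxy of order $\Gamma/a$. Each scale therefore costs at most $\sqrt{k\Gamma}$. These costs do not sum over infinitely many scales, so the chain must be stopped. To stop it, we write the adversary's choice of $\theta$ as a semialgebraic function of $y$ and apply Theorem 2.1 to the resulting estimator. See Appendix B. ∎

Call a measurable rule $\hat\theta$ *SURE-tuned* if $\mathrm{SURE}(\hat\theta)\le\inf_\theta\mathrm{SURE}(\theta)+1$. Its *regret* is $L(\hat\theta)-L^*$, where $L^*=\inf_\theta L(\theta)$ is the loss of an oracle that knows both $\mu$ and $y$. Its *excess degrees of freedom* [6] is $\mathrm{edf}=-\mathbb E\,\Delta(\hat\theta)$.

**Corollary 3.3.** *For every SURE-tuned rule, with probability at least $1-e^{-x}$,*
$$L(\hat\theta)-L^*\le C\Big[\sqrt{H(L^*+\Lambda^2n)}+H+\Lambda\sqrt{k\Gamma}\,\log(e+1/\xi)\Big]. \tag{3}$$
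*The expected regret and $|\mathrm{edf}|$ obey the same bound with $x=0$ and with $\mathbb EL^*$ in place of $L^*$.*

**Implications.** The first two terms of (3) are the familiar cost of fitting $k$ parameters. The third is the cost of the derivative in the criterion. For $k=1$ and $M=O(n)$, with $\Lambda=O(1)$ and $\mathbb EL^*=O(n)$, the regret is $\sqrt n$ up to logarithms. Donoho and Johnstone [9] obtained this order for soft thresholding by using independence across coordinates. Corollary 3.3 needs no such independence.

## 4 Tuning Convex Penalties and ReLU Networks

We first consider the fit $f_\theta(y)=X\hat\beta$, where
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \tfrac12|y-X\beta|^2+\sum_{j=1}^k\lambda_jR_j(K_j\beta). \tag{4}$$
The matrices $X\in\mathbb R^{n\times p}$ and $K_j\in\mathbb R^{m_j\times p}$ are arbitrary. Each $R_j$ splits its argument into blocks, arranges each block as a matrix, and sums their nuclear norms. Blocks with one entry give the $\ell_1$ norm, and blocks with one row give group norms. Thus (4) includes overlapping groups, isotropic total variation, locally low-rank denoising and low-rank plus sparse decomposition.

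The weights are $\lambda_j=\lambda_j^0(1+(\kappa-1)\theta_j)$, with $\lambda_j^0>0$, $\kappa\ge1$ and $\theta\in[0,1]^k$. Put $N=n+p+\sum_jm_j$.

**Corollary 4.1.** *The family (4) is regular with $\Lambda=1$, $A=\sqrt\kappa\,(2+|\mu|/\sqrt n)$ and $M\le CN$. Suppose that $\kappa$ and $|\mu|$ are at most polynomial in $N$, and that $\mathbb EL^*=O(n)$. Then the expected regret is*
$$O\big(\sqrt{kN}\,\log^{3/2}N\big).$$
*For the Lasso with a separate weight on each of $k$ groups of coordinates, it is $o(n)$ as soon as $k\log(np)=o(n)$.*

The last assertion allows $p$ to be nearly exponential in $n$. It uses the polyhedral cells of [13, Theorem 4.1] to bound the fold number.

We next consider ReLU networks. Each of the $U$ units computes the positive part of an affine function of the input and of earlier units. The outputs are affine functions of the same quantities. All coefficients are affine in $\theta$, which permits shared and frozen weights.

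**Corollary 4.2.** *A network with $U\ge n$ units that satisfies (R1) and (R2) is regular with $M\le C(U+k)$, and $\Gamma=2U$ is admissible. Suppose that $\Lambda=O(1)$, $\mathbb EL^*=O(n)$ and $k\log(AU)=o(n)$. Then the expected regret is $o(n)$ whenever $kU=o(n^2)$.*

Such a network can therefore be trained on the same noisy vector that it is meant to denoise, whatever its receptive field. Both corollaries are proved in Appendix C.

## 5 Long Descriptions Allow Overfitting

One might hope that (R1) and (R2) suffice on their own, since they control the loss uniformly. The next theorem shows that the dependence on the description is necessary.

**Theorem 5.1.** *Let $n\ge Ck$ and $U\ge Cn\log n$, and take $\mu=0$. There is a ReLU network with at most $U$ units, $\Theta=[0,1]^k$, $\Lambda=1$ and $A=6$, for which $L^*=0$ and every SURE-tuned rule satisfies*
$$\mathbb E\,L(\hat\theta)\ge c\min\{n,\sqrt{kU}\}.$$

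*Proof Sketch.* Each coordinate receives a sawtooth of tiny amplitude, built from about $U/n$ units. Each parameter shifts the phases of $n/k$ sawtooths, and so scans $e^{cU/n}$ patterns of slopes. The best pattern lowers the divergence enough to hide a bias in the estimator. See Appendix D. ∎

For $kU\le n^2$, this matches Corollary 3.3 up to the factor $\log(e+1/\xi)$. At $kU\asymp n^2$ the regret is of order $n$, so the threshold in Corollary 4.2 cannot be improved.

## 6 Discussion and Related Work

The closest general result is due to Bellec and Zhang [12]. They compute the variance of $\Delta(\theta)$ and deduce oracle inequalities for finitely many Lipschitz estimators, with a remainder polynomial in their number. Cauchois, Ali and Duchi [8] obtain logarithmic dependence on this number for linear estimators. Neither result controls the divergence between the points of a grid. Ghosh et al. [10] study SURE training with independent coordinates, and Miolane and Montanari [11] control the Lasso uniformly in its weight for Gaussian designs.

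Semialgebraic complexity is also used to bound VC dimension [15] and the cost of tuning across many independent problem instances [16]. Those arguments count sign patterns on a sample, whereas we have one instance.

Several of our tools are borrowed. The definition of concentration and the polyhedral cells used for the Lasso come from [13]. Bounding the area of a semialgebraic set by counting intersections is classical [17]. Lemma B.1 is a consequence of the Gaussian change of variables associated with Ramer [18]. Chaining is due to Dudley [19], the midpoint selection rule is standard [20], and the sawtooth is Telgarsky's [21].

## 7 Conclusion and Future Work

The worst-case cost of tuning by SURE is governed by the product of the number of parameters and the description size. We determined this cost up to logarithms, and found the exact threshold for vanishing regret in ReLU networks.

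The factor $\log(e+1/\xi)$ between our bounds remains. Our lower bound concerns networks, and particular convex penalties may admit smaller remainders. We also assume a global Lipschitz bound, a known noise level and the exact divergence. Finite-difference versions of SURE [3] are different criteria and are not analysed here.

## Appendix A: Proofs of Theorem 2.1 and Lemma 3.1

We use three standard facts. In the first two, $E\subseteq\mathbb R^q$ is defined by at most $s$ polynomials of degree at most $d$, where $s,d\ge2$. The bounds do not depend on the coefficients.

- **(F1)** $E$ has at most $(Csd)^q$ connected components [22].
- **(F2)** Each coordinate projection of $E$ is defined by at most $(sd)^{Cq^2}$ polynomials of degree at most $(sd)^{Cq}$ [23].
- **(F3)** The boundary of a semialgebraic set has measure zero. A semialgebraic map on $Y\subseteq\mathbb R^n$ is $C^1$, with Jacobian of constant rank, on a neighbourhood of almost every point of $Y$ [20].

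**Proof of Theorem 2.1.** For $s\ge0$ we have
$$\max\{1,e^as\}\ge e^{a\min\{s,1\}-1}.$$
This is clear for $s\le1/a$ and for $s\ge1$. On $[1/a,1]$, the function $a+\log s-as+1$ is concave and is nonnegative at both endpoints.

Let $\Phi(y)=(y-\mu,e^ag(y))$. On $S$ we have $|\Phi|\le\sqrt{5n}$ and
$$\det(\nabla\Phi^\top\nabla\Phi)^{1/2}=\prod_i\big(1+e^{2a}s_i(\nabla g)^2\big)^{1/2}\ge e^{ar-n}.$$
For a set $I$ of $n$ of the $2n$ coordinates, let $\Phi_I$ be the corresponding part of $\Phi$. By the Cauchy–Binet formula, the left side is at most $\sum_I|\det\nabla\Phi_I|$.

Each value of $\Phi_I$ has at most $e^\Gamma$ preimages in $S$ at which $\nabla\Phi_I$ is invertible. The values lie in a ball of radius $\sqrt{5n}$, whose volume is at most $(10\pi e)^{n/2}$. The area formula gives
$$e^{ar-n}\operatorname{Vol}(S)\le\sum_I\int_S|\det\nabla\Phi_I|\le4^ne^\Gamma(10\pi e)^{n/2}\le e^{\Gamma+4n}.$$
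The claim follows because $n\le\Gamma$. ∎

**Proof of Lemma 3.1.** Let $g=f_\theta-f_{\theta'}$. The points counted in Definition 2.2 are isolated in $\{y:P(y,g(y))=w\}$. By (R3), this set is a projection of a subset of $\mathbb R^{2M}$ defined by at most $4M$ polynomials of degree at most $M$. Projection does not increase the number of components, so (F1) proves the first claim.

For the second claim, $g$ agrees at every point with one of $Q^2$ affine maps. The agreement sets are closed, so the union of their interiors is dense. On a small ball about a smooth point, $\nabla g$ is therefore continuous with finitely many values. Hence $g$ equals one of the affine maps on that ball. Each affine map contributes at most one solution with an invertible Jacobian. ∎

## Appendix B: Proofs of Theorem 3.2 and Corollary 3.3

Write $\mathcal Tg=\operatorname{div}g(y)-\langle z,g(y)\rangle$ wherever $g$ is differentiable.

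**Lemma B.1.** *Let $g:\mathbb R^n\to\mathbb R^n$ be $\Lambda'$-Lipschitz, let $0<s\le1/(2\Lambda')$, and let $t>0$. With probability at least $1-2e^{-t}$,*
$$|\mathcal Tg|\le s\big(\|\nabla g(y)\|_F^2+|g(y)|^2\big)+t/s .$$

*Proof.* The map $y\mapsto y+sg(y)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[|\det(I+s\nabla g)|\,e^{-s\langle z,g\rangle-s^2|g|^2/2}\Big]=1 .$$
Each complex eigenvalue $w$ of $s\nabla g$ has $|w|\le1/2$, so $\log|1+w|\ge\operatorname{Re}w-|w|^2$. By Schur's inequality, $\sum|w|^2\le s^2\|\nabla g\|_F^2$. Hence
$$\mathbb E\exp\big(s\mathcal Tg-s^2(\|\nabla g\|_F^2+|g|^2)\big)\le1.$$
Apply Markov's inequality for $g$ and for $-g$. ∎

**Lemma B.2.** *Fix real numbers $b_1,b_2$. Let $Z$ be the set of $(\theta,y)\in\Theta\times B$ such that $f_\theta$ is differentiable at $y$ and*
$$|\mathcal T(f_\theta-\mu)|>b_1\sqrt{L(\theta)+\Lambda^2n}+b_2 .$$
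*Let $Y$ be the projection of $Z$ to the $y$ coordinates. There is a semialgebraic map $\vartheta:Y\to\Theta$ with $(\vartheta(y),y)\in Z$ such that $h(y)=f_{\vartheta(y)}(y)$ satisfies*
$$\operatorname{fold}(h-f_{\theta'})\le\exp(M^{C_1})\qquad\text{for all }\theta'\in\Theta .$$
*Here $C_1\ge1$ is absolute. In particular, it does not depend on $b_1$ or $b_2$.*

*Proof.* Call a set *simple* if it is defined in $M^{O(1)}$ variables by $\exp(M^{O(1)})$ polynomials of degree $\exp(M^{O(1)})$. Boolean combinations of $M^{O(1)}$ simple sets are simple. By (F2), so is the result of quantifying one block of variables. We nest these operations only to an absolutely bounded depth, so all exponents remain absolute.

The graph of the family is simple by (R3). The statement that $G\in\mathbb R^{n\times n}$ is the derivative of $f_\theta$ at $y$ reads
$$\forall\epsilon>0\ \exists\eta>0\ \forall y':\quad|y'-y|^2<\eta\ \Rightarrow\ |f_\theta(y')-f_\theta(y)-G(y'-y)|^2\le\epsilon|y'-y|^2 .$$
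The values of $f_\theta$ are supplied by variables constrained to its graph. The inequality defining $Z$ needs one more variable for the square root. Thus $Z$ is simple.

For a nonempty semialgebraic $E\subseteq[0,1]$, let $\operatorname{mid}(E)\in E$ be the midpoint of its leftmost component. This component is the set of $w\in E$ for which $E\cap(-\infty,w]$ is convex. So the relation $t=\operatorname{mid}(E)$ is expressed from $E$ with a bounded number of quantifiers. Define
$$E_i(y,\theta_1,\dots,\theta_{i-1})=\{\theta_i:\ \exists\,\theta_{i+1},\dots,\theta_k\ \ (\theta,y)\in Z\}.$$
The $k$ conditions $\theta_i=\operatorname{mid}E_i(y,\theta_1,\dots,\theta_{i-1})$ determine a unique point $\vartheta(y)$ for each $y\in Y$, and $(\vartheta(y),y)\in Z$.

Each condition treats the earlier coordinates as free variables. The conditions are therefore intersected without being nested, and the graph of $\vartheta$ is simple. So is the graph of $h-f_{\theta'}$. Apply (F1) to its affine sections. ∎

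**Proof of Theorem 3.2.** Since $M\ge2n+k\ge3$, we have $H\ge k+x$.

Suppose first that $H>n/16$. With probability at least $1-e^{-x}$ we have $|z|\le\sqrt n+\sqrt{2x}\le C\sqrt H$. Then (2) follows from $|\Delta(\theta)|\le\Lambda n+|z|\sqrt{L(\theta)}$. From now on, assume $H\le n/16$.

*Step 1: reduction to one adversary.* Apply Lemma B.2 with
$$b_1=C_*\sqrt H,\qquad b_2=C_*\Lambda\sqrt{k\Gamma}\log(e+1/\xi),$$
where $C_*$ is chosen at the end. Suppose that (2), with constant $C_*$, fails at some $y\in B$ for some $\theta$. Choose points of differentiability $y_l\to y$ with $\operatorname{div}f_\theta(y_l)\to D_\theta(y)$. All other terms are continuous in $y$, so $y_l\in Y$ for large $l$. Thus $y$ lies in the closure of $Y$. By (F3), the probability that (2) fails is at most $\Pr(y\notin B)+\Pr(y\in Y)$.

*Step 2: nets.* Put $a_j=2^jH/k$ and $t_j=16ka_j$. Let $J\ge0$ be the least index with $a_J\ge M^{C_1}$. Then $J\le C\log M$.

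Choose an $\ell_\infty$ net $\Theta_j\subseteq\Theta$ of radius $e^{-2a_j}/(4A^2)$. Since $a_j\ge\log(AM)$, we can arrange that
$$\#\Theta_j\le(5A^2e^{2a_j})^k\le e^{4ka_j}.$$
By (R2), each $\theta$ has a point $\pi_j\theta\in\Theta_j$ with
$$|f_\theta-f_{\pi_j\theta}|\le\tfrac12e^{-a_j}\sqrt n\quad\text{on }B. \tag{5}$$
We discard the null set of $y$ that are not smooth for some member of these nets.

*Step 3: the coarsest scale.* For $\theta'\in\Theta_0$, put $g=f_{\theta'}-\mu$ and $v=|g(\mu)|+3\Lambda\sqrt n$. On $B$ we have $\|\nabla g\|_F^2+|g|^2\le v^2$. Since $t_0\le n$, Lemma B.1 applies with $t=t_0$ and $s=\sqrt{t_0}/v$. It gives $|\mathcal Tg|\le8v\sqrt H$.

If $\theta'=\pi_0\theta$, then (R1) and (5) give $v\le\sqrt{L(\theta)}+6\Lambda\sqrt n$. Hence, for $y\in B$ outside an event of probability $2e^{-12H}$,
$$|\mathcal T(f_{\pi_0\theta}-\mu)|\le C\sqrt{H(L(\theta)+\Lambda^2n)}\quad\text{for all }\theta. \tag{6}$$

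*Step 4: the intermediate scales.* Fix $j<J$ and put
$$r_j=\min\{n,\ 6\Gamma/a_j+16k\}.$$
There are at most $e^{12ka_j}$ differences $g=f_{\theta''}-f_{\theta'}$ with $\theta'\in\Theta_j$ and $\theta''\in\Theta_{j+1}$. Each is $2\Lambda$-Lipschitz.

Apply Theorem 2.1 to each of them with $a=a_j$ and $r=(6\Gamma+t_j)/a_j$. Outside an event of probability $e^{-t_j}$, the conditions $y\in B$ and $|g(y)|\le e^{-a_j}\sqrt n$ imply $\rho(\nabla g)\le r_j$. Since $ne^{-a_j}\le r_j$, they then imply
$$|\operatorname{div}g|\le2\Lambda r_j,\qquad|\langle z,g\rangle|\le2r_j,\qquad\|\nabla g\|_F^2+|g|^2\le5\Lambda^2r_j .$$
In particular, $|\mathcal Tg|\le4\Lambda r_j$. If $t_j\le r_j$, we also apply Lemma B.1 with $t=t_j$ and $s=\sqrt{t_j/r_j}/(4\Lambda)$, which gives $|\mathcal Tg|\le6\Lambda\sqrt{r_jt_j}$.

By (5), these bounds apply to the links of every chain. So, for $y\in B$ outside an event of probability $3\exp(-4\cdot2^jH)$,
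$$|\mathcal T(f_{\pi_{j+1}\theta}-f_{\pi_j\theta})|\le6\Lambda\min\{r_j,\sqrt{r_jt_j}\}\quad\text{for all }\theta. \tag{7}$$

We sum the minimum in (7) over three ranges of $j$.

- If $a_j\le\Gamma/n$, it is at most $4\sqrt{nka_j}$. These terms grow geometrically and sum to at most $C\sqrt{k\Gamma}$.
- If $\Gamma/n<a_j\le\sqrt{\Gamma/k}$, then $ka_j\le\sqrt{k\Gamma}\le\Gamma$, so $r_jt_j\le Ck\Gamma$. There are at most $C\log(e+1/\xi)$ such indices.
- If $a_j>\sqrt{\Gamma/k}$, it is at most $6\Gamma/a_j+16k$. These terms sum to at most $12\sqrt{k\Gamma}+16kJ$.

*Step 5: the finest scale.* For each $\theta'\in\Theta_J$, apply Theorem 2.1 to $h-f_{\theta'}$, with $M^{C_1}$ in place of $\Gamma$, with $a=a_J$, and with $r=(6M^{C_1}+t_J)/a_J\le22k$. The exceptional events have total probability at most $e^{-12H}$.

Take $y\in Y$ outside these events, and put $\theta=\vartheta(y)$. By (F3), we may assume that $h$ and $\vartheta$ are $C^1$ near $y$ and that $\nabla\vartheta$ has constant rank there. By (5),
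$$\rho\big(\nabla h(y)-\nabla f_{\pi_J\theta}(y)\big)\le22k .$$

The level set of $\vartheta$ through $y$ is locally a $C^1$ manifold of codimension at most $k$, and $h=f_\theta$ on it. Also, $f_\theta$ is differentiable at $y$, because $(\theta,y)\in Z$. So $\nabla h(y)-\nabla f_\theta(y)$ vanishes on the tangent space and has rank at most $k$.

A perturbation of rank $k$ increases $\rho$ by at most $k$, by interlacing of singular values. Therefore $\rho(\nabla f_\theta-\nabla f_{\pi_J\theta})\le23k$ at $y$, and
$$|\mathcal T(f_\theta-f_{\pi_J\theta})|\le46\Lambda k+2ne^{-a_J}\le48\Lambda k. \tag{8}$$

*Step 6: conclusion.* Add (6), (7) and (8) at $\theta=\vartheta(y)$, and use $k(J+1)\le CH\le C\sqrt{Hn}$. For a large enough absolute constant $C_*$, the sum contradicts $(\theta,y)\in Z$. Thus, up to a null set, $Y$ is contained in the exceptional events of Steps 3–5. Finally, $\Pr(y\notin B)\le e^{-n/2}\le e^{-8H}$. The total failure probability is at most $8e^{-4H}\le e^{-x}$. ∎

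**Proof of Corollary 3.3.** Fix $\theta$, and suppose that $d=L(\hat\theta)-L(\theta)$ is nonnegative. By (1),
$$d\le1+2|\Delta(\hat\theta)|+2|\Delta(\theta)|.$$
Insert (2), and use $\sqrt{HL(\hat\theta)}\le\sqrt{HL(\theta)}+\sqrt{Hd}$ together with $C\sqrt{Hd}\le d/2+C^2H/2$. Taking the infimum over $\theta$ gives (3).

Let $W$ be the infimum of those $x>0$ for which (2) holds for all $\theta$. Then $\Pr(W>x)\le e^{-x}$, so $\mathbb EW\le1$. Both (2) and (3) hold with $x=W$. Take expectations in (3), and then in (2) at $\hat\theta$, using the Cauchy–Schwarz inequality. This gives the remaining claims. ∎

## Appendix C: Proofs of Corollaries 4.1 and 4.2

**Proof of Corollary 4.1.** The objective in (4) is a coercive function of $(X\beta,K_1\beta,\dots,K_k\beta)$, so a minimizer exists. The minimizers are characterized by
$$X^\top(y-X\beta)=\sum_j\lambda_jK_j^\top G_j,\qquad G_j\in\partial R_j(K_j\beta). \tag{9}$$
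Monotonicity of subdifferentials gives $|f-f'|^2\le\langle y-y',f-f'\rangle$ for fits $f,f'$ at $y,y'$. This proves uniqueness of the fit, and (R1).

For (R2), let $\beta,\beta'$ be minimizers for the weights $\lambda,\lambda'$ at the same $y$. Comparison with the zero vector shows that $\sum_j\lambda_j^0R_j(K_j\beta)\le|y|^2/2$, and likewise for $\beta'$. Strong convexity in $X\beta$, applied to both objectives, gives
$$|X\beta-X\beta'|^2\le\sum_j(\lambda_j-\lambda_j')\big(R_j(K_j\beta')-R_j(K_j\beta)\big)\le\kappa\|\theta-\theta'\|_\infty|y|^2 .$$
On $B$ we have $|y|\le|\mu|+2\sqrt n$, which gives the stated $A$.

For (R3), consider a block $W\in\mathbb R^{a\times b}$, transposed if necessary so that $a\le b$. We claim that $G\in\partial\|W\|_*$ if and only if there are $P,Q\in\mathbb R^{a\times a}$ with
$$GG^\top+QQ^\top=I,\qquad W=PP^\top G,\qquad P^\top Q=0 .$$
These equations imply $\|G\|_{\rm op}\le1$ and $\|W\|_*\le\operatorname{tr}(PP^\top)=\langle G,W\rangle$, so $G$ is a subgradient. Conversely, let $W=U\Sigma V^\top$ be a compact singular value decomposition. A subgradient has the form $G=UV^\top+E$, with $U^\top E=0$, $EV=0$ and $\|E\|_{\rm op}\le1$. Then $P=U\Sigma^{1/2}U^\top$ and $Q=(I-GG^\top)^{1/2}$ satisfy the equations.

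Thus (9) is expressed by $O(N)$ equations of degree at most three in $O(N)$ variables. Lemma 3.1 and Corollary 3.3 give the first regret bound.

For the weighted Lasso, the residual $y-f_\theta(y)$ is the projection of $y$ onto a polyhedron with $2p$ constraints. As in [13, Theorem 4.1], the space splits into cells, each the sum of a relatively open face and its normal cone. On each cell, the residual is the projection of $y$ onto the affine hull of the face. This hull is determined by at most $n$ constraints, so there are at most $(2p+1)^n$ affine pieces. Hence $\Gamma=2n\log(2p+1)$ is admissible. If $k\log(np)=o(n)$, then $\xi\to0$ and $k\log(AM)=o(n)$, so Corollary 3.3 gives regret $o(n)$. ∎

**Proof of Corollary 4.2.** Introduce a variable $w$ for each unit. Its pre-activation $u$ is a polynomial of degree at most two in $\theta$, $y$ and the earlier variables. The unit is described by
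$$(u\ge0\text{ and }w=u)\quad\text{or}\quad(u<0\text{ and }w=0).$$
This gives (R3). For fixed $\theta$, each of the $2^U$ activation patterns determines one affine map. Apply Lemma 3.1 and Corollary 3.3. ∎

## Appendix D: Proof of Theorem 5.1

**The network.** Put
$$m=\lfloor n/k\rfloor,\quad T=\lfloor U/(10n)\rfloor,\quad\epsilon=2^{-T},\quad\ell=\min\{m,\lfloor T/8\rfloor\},\quad\gamma=\sqrt{m\ell/8}.$$
If the constant in the hypotheses is large enough, then $T\ge8$, $2^T\ge20n$ and $\gamma\ge16$. Define $b\in(0,1)$ by $mb^2=\gamma/4$.

Let $\tau(w)=2w_+-4(w-\tfrac12)_++2(w-1)_+$ be the tent map, and put
$$\psi(w)=\epsilon\,\tau^{\circ(2T+1)}\big((w+2^T)/2^{T+1}\big).$$
On $[-2^T,2^T]$, this is a triangle wave with slopes $\pm1$, period $2\epsilon$ and values in $[0,\epsilon]$. It vanishes elsewhere.

Take $k$ disjoint blocks of $m$ coordinates, and output zero on the remaining coordinates. On a block with parameter $\theta\in[0,1]$, set
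$$f_\theta(y)_i=b\min\{4\theta,1\}+\min\big\{\psi(y_i+u_i+v_i\theta),\ (\theta-\tfrac14)_+\big\},$$
where $u_i\in[0,2\epsilon]$ and $v_i\in[0,2]$ are fixed.

This uses at most $3(2T+1)+3\le10T$ units per coordinate. Each output is 1-Lipschitz in $y_i$ and 6-Lipschitz in $\theta$, so $\Lambda=1$ and $A=6$. Also $f_0=0$, so $L^*=0$. SURE is a sum over blocks, so a SURE-tuned rule is within one of the infimum on every block.

**A favourable phase.** Fix a block, and put $\zeta=m^{-1/2}\sum_iz_i$, with sums taken over the block. The event
$$|\zeta|\le1,\qquad\sum_i|z_i|\le10m$$
has probability at least $1/2$. Condition on such a $z$, and draw all $u_i$ and $v_i$ independently and uniformly. All arguments of $\psi$ then lie in $(-2^T,2^T)$.

Consider the parameter values $\theta^{(j)}=\tfrac12+j\epsilon$ for $1\le j\le2^{T-1}$. Given $v_i$, the phase $u_i+v_i\theta^{(j)}$ is uniform modulo $2\epsilon$. For $j\ne j'$, the phase difference $v_i(j-j')\epsilon$ is also uniform modulo $2\epsilon$. Hence the block divergences
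$$d_j=\sum_i\psi'\big(z_i+u_i+v_i\theta^{(j)}\big)$$
are pairwise independent, and each is a sum of $m$ independent uniform signs.

By symmetry and the Paley–Zygmund inequality, a sum of $q$ such signs is at most $-\sqrt q/2$ with probability at least $3/32$. Split the $m$ signs into $\ell$ groups, each of size at least $m/(2\ell)$. This gives
$$\Pr(d_j\le-\gamma)\ge16^{-\ell}\ge2^{-T/2}.$$
The expected number of indices with $d_j\le-\gamma$ is therefore at least $2^{T/2-1}\ge2$. By Chebyshev's inequality, such an index exists with probability at least $1/2$.

Call the block *successful* if the event on $z$ holds and such an index exists. This has probability at least $1/4$. By averaging, we can fix all $u_i$ and $v_i$ so that the expected number of successful blocks is at least $k/4$.

**The choice made by SURE.** On a block,
$$\mathrm{SURE}(\theta)-\mathrm{SURE}(0)=|f_\theta|^2-2\langle z,f_\theta\rangle+2D_\theta .$$
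Suppose that the block is successful. For $\theta\le1/4$, the estimator does not depend on $y$ and is a multiple of the all-ones vector. The difference is then at least $-\zeta^2\ge-1$. At a value $\theta^{(j)}$ with $d_j\le-\gamma$, it is at most
$$m(b+\epsilon)^2+2b\sqrt m+20m\epsilon-2\gamma\le\tfrac\gamma2+1+\sqrt\gamma+1-2\gamma\le-\gamma .$$

Every SURE-tuned rule therefore takes $\theta>1/4$ on this block. Each output is then at least $b$, so the block contributes at least $mb^2=\gamma/4$ to the loss. Consequently,
$$\mathbb E\,L(\hat\theta)\ge k\gamma/16\ge c\min\{n,\sqrt{kU}\}.\qquad∎$$
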